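# Tight Convergence Rates of Reflected Gradient under Monotonicity on the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the *Reflected Gradient (RG)* method, a single-call single-projection algorithm that queries its operator at infeasible points. Existing analyses of constrained RG assume monotonicity on the whole space. We determine what happens when the $L$-Lipschitz operator is monotone *only on the feasible set*. For every step size $\eta<\frac1{2L}$, the worst-case dimension-free rate of the tangent residual is
$$\Theta\big(T^{-\kappa/(1+\kappa)}\big),\qquad \kappa=\sqrt{1-4\eta^2L^2}.$$
Thus no constant step size attains the usual $O(1/\sqrt T)$ rate in terms of the initial distance. In Hilbert space the iterates can even escape to infinity. A polynomial slowdown also occurs for min-max problems that are bilinear on the feasible set. In contrast, on every fixed finite-dimensional instance the iterates converge, with residual $o(1/\sqrt T)$. Our upper bounds extend to $\rho$-comonotone inclusions with $\rho>-\frac1{16L}$.

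## 1 Introduction

Constrained min-max problems are often convex-concave only on their feasible set. For example, the Lagrangian of a convex program is convex in the primal variable when the multipliers are nonnegative, but generally not otherwise. The natural hypothesis for a variational inequality over $\mathcal Z$ is therefore that the operator $F$ is monotone *on $\mathcal Z$*.

Cai and Zheng (2023) analyze three single-call single-projection methods. Their theorems for Optimistic Gradient (OG) and Accelerated Reflected Gradient (ARG) hold under this hypothesis. The exception is the simplest of the three, the Reflected Gradient method
$$z_{t+1}=\Pi_{\mathcal Z}[z_t-\eta F(2z_t-z_{t-1})].$$
Their $O(1/\sqrt T)$ rate for RG combines a non-increasing potential with a best-iterate bound. The first ingredient uses monotonicity only at feasible points. The second uses it at $2z_t-z_{t-1}$, which may be infeasible. Since ARG also queries infeasible points, one might expect the stronger assumption to be an artifact of the proof.

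> *Does RG converge, and how fast, when $F$ is monotone only on the feasible set?* (∗)

We answer (∗) with matching upper and lower bounds. Dropping the stronger assumption changes the exponent of the rate, by an amount that depends on the step size. At $\eta L=0.4$, the value used in the RG experiment of Cai and Zheng, the worst-case rate is $\Theta(T^{-3/8})$.

| | $F$ monotone on | Range of $\eta L$ | Residual of RG |
|---|---|---|---|
| Cai and Zheng (2023) | whole space | $(0,\sqrt2-1)$ | $O(T^{-1/2})$ |
| **This paper**, dimension-free | $\mathcal Z$ | $(0,\frac12)$ | $\Theta(\min\{RT^{-\kappa/(1+\kappa)},\,DT^{-1/2}\})$ |
| **This paper**, in $\mathbb R^n$ | $\mathcal Z$ | $(0,\frac12)$ | at most $e^{O(n)}RT^{-1/2}$ |

*Table 1: Last-iterate rates for fixed $\eta$ and $L$. Here $R$ is the initial distance to a solution and $D$ is the diameter of $\mathcal Z$.*

### 1.1 Our Contributions

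**Contribution 1.** We prove a dimension-free last-iterate rate for RG on inclusions $0\in F(z)+A(z)$ without assuming that $F$ is monotone (Theorem 1). It suffices that the sum $F+A$ is monotone or negatively comonotone.

**Contribution 2.** We show that this rate is tight for variational inequalities, simultaneously in $T$, $R$ and $D$, and even for the best iterate (Theorem 2). For min-max problems the exponent is $\frac12-\Theta(\eta^2L^2)$ (Theorem 3).

**Contribution 3.** We show that the slowdown cannot last forever in $\mathbb R^n$. There the iterates converge and their second differences are summable (Theorem 4).

### 1.2 Related Works

**Reflected Gradient.** Malitsky (2015) proved convergence of RG for $\eta L<\sqrt2-1$, and Cevher and Vũ (2021) extended the method to inclusions. The last-iterate rate, asked for by Hsieh et al. (2019), is due to Cai and Zheng (2023) for variational inequalities and to Tran-Dinh and Nguyen-Trung (2024) for inclusions. Recent work concerns larger step sizes (Chang et al., 2026; Shehu, 2026). All of these constrained results take $F$ to be monotone everywhere. Without constraints, RG coincides with OG, and rates under negative comonotonicity are known (Gorbunov et al., 2023; Tran-Dinh and Nguyen-Trung, 2024). We know of no earlier guarantee or counterexample for (∗).

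**Techniques.** The potential $P_t$ below is that of Cai and Zheng. We view RG as a proximal point method with relative errors, in the spirit of Solodov and Svaiter (1999). Here, however, the error is relative to the *second* difference of the iterates, and there is no correction step. Our lower bound prescribes a trajectory and then interpolates an operator, as in performance estimation (Ryu et al., 2020). Superposing slow rotations is a familiar source of hard instances (Davis and Yin, 2016). Theorem 4 is analogous to the finite length of bounded self-contracted curves in $\mathbb R^n$ (Daniilidis et al., 2015), but its proof is different.

## 2 Preliminaries

**Basic Notations.** We work in a real Hilbert space $\mathcal H$. A closed convex set $\mathcal Z$ has projection $\Pi_{\mathcal Z}$ and normal cone $N_{\mathcal Z}$. The resolvent $J_{\eta A}=(I+\eta A)^{-1}$ of a maximally monotone operator $A$ is non-expansive. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

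### 2.1 Problem Formulation

**Assumption 1.** $F:\mathcal H\to\mathcal H$ is $L$-Lipschitz with $L>0$, $A$ is maximally monotone, and $E=F+A$ has a zero $z^*$. Moreover, $E$ is $\rho$-comonotone for some $\rho\le0$:
$$\langle u-u',z-z'\rangle\ge\rho\|u-u'\|^2\qquad\text{whenever }u\in E(z),\ u'\in E(z').$$

A variational inequality is the case $A=N_{\mathcal Z}$, and in that case we take $z_0\in\mathcal Z$. The condition with $\rho=0$ then says exactly that $F$ is monotone on $\mathcal Z$.

Starting from $z_{-1}=z_0$, the algorithm is
$$z_{t+\frac12}=2z_t-z_{t-1},\qquad z_{t+1}=J_{\eta A}\big[z_t-\eta F(z_{t+\frac12})\big].\tag{RG}$$

**Assumption 2.** The step size $\eta>0$ satisfies $2\eta L<\tau$, where $\tau:=1+2\rho/\eta$.

Such a step size exists if and only if $\rho>-\frac1{16L}$. We set
$$\sigma=\frac{\eta L}{\tau}\in\Big(0,\frac12\Big),\qquad \kappa=\sqrt{1-4\sigma^2},\qquad q=\frac{1-\kappa}{1+\kappa}\in(0,1).\tag{1}$$
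Then $\frac{1-q}2=\frac\kappa{1+\kappa}$ and $\sigma^2\le q\le4\sigma^2$. Unless stated otherwise, constants depend only on $\sigma$ and $\tau$.

### 2.2 Convergence Measure

We measure progress by the tangent residual $r^{tan}(z)=\min_{\xi\in A(z)}\|F(z)+\xi\|$. We also write $R_T=\max_{0\le t\le T}\|z_t-z^*\|$.

## 3 Last-Iterate Convergence Rate without Global Monotonicity

**Theorem 1.** *Under Assumptions 1 and 2, for every $T\ge1$,*
$$r^{tan}(z_T)\le\frac{CR_T}{\eta\sqrt T}\qquad\text{and}\qquad R_T\le CR_0T^{q/2}.$$
*In particular, if $\|z_0-z^*\|\le R$, and $z_0$ and the domain of $A$ lie in a set of diameter $D\le\infty$, then*
$$r^{tan}(z_T)\le\frac C\eta\min\big\{RT^{-\kappa/(1+\kappa)},\,DT^{-1/2}\big\}.$$

Translate so that $z^*=0$. We may assume $z_0\ne0$, since otherwise the iterates are constant. Put $v_0=0$ and, for $t\ge1$,
$$v_t=z_t-z_{t-1},\qquad a_t=v_t-v_{t-1}=z_t-z_{t-\frac12},$$
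$$e_t=\eta F(z_t)-\eta F(z_{t-\frac12}),\qquad g_t=e_t-v_t.$$
The update rule gives $g_t\in\eta E(z_t)$, so $\eta\, r^{tan}(z_t)\le\|g_t\|$. Assumption 1 gives $\|e_t\|\le\sigma\tau\|a_t\|$ and
$$2\langle g_t-g_s,z_t-z_s\rangle\ge-(1-\tau)\|g_t-g_s\|^2,\qquad 2\langle g_t,z_t\rangle\ge-(1-\tau)\|g_t\|^2.\tag{2}$$

Define
$$P_t=\|g_t\|^2+\|e_t\|^2,\qquad U_t=\|g_t\|^2+\tfrac1q\|e_t\|^2,$$
$$\ell=\tfrac{\tau(1-\kappa)}2,\qquad d_t=\tau e_t+(1-\tau)e_{t+1}+\ell a_{t+1}.$$

**Lemma 1.** *For $t\ge1$, we have $P_{t+1}\le P_t-\frac{\tau\kappa^2}2\|a_{t+1}\|^2$ and $U_{t+1}\le U_t-\frac1\ell\|d_t\|^2$.*

*Proof.* Write $a=a_{t+1}$, $\delta=e_{t+1}-e_t$ and $\bar e=\tau e_t+(1-\tau)e_{t+1}$. We have $g_{t+1}-g_t=\delta-a$ and $z_{t+1}-z_t=e_{t+1}-g_{t+1}$. Hence (2) gives
$$\begin{aligned}\|g_{t+1}\|^2-\|g_t\|^2&\le2\langle\delta-a,e_{t+1}\rangle-\tau\|\delta-a\|^2\\&=\|e_{t+1}\|^2-\|e_t\|^2+(1-\tau)\|\delta\|^2-\tau\|a\|^2-2\langle a,\bar e\rangle.\end{aligned}$$
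For $\lambda\in(0,1)$, substitute the identities
$$-2\langle a,\bar e\rangle=\lambda\tau\|a\|^2+\frac{\|\bar e\|^2-\|\bar e+\lambda\tau a\|^2}{\lambda\tau},$$
$$\|\bar e\|^2=\tau\|e_t\|^2+(1-\tau)\|e_{t+1}\|^2-\tau(1-\tau)\|\delta\|^2.$$
The coefficient of $\|\delta\|^2$ becomes $(1-\tau)(1-\frac1\lambda)\le0$. Thus $Q_t=\|g_t\|^2+(\frac1\lambda-1)\|e_t\|^2$ satisfies
$$\begin{aligned}Q_{t+1}-Q_t&\le\frac{\|e_{t+1}\|^2}{\lambda\tau}-\tau(1-\lambda)\|a\|^2-\frac{\|\bar e+\lambda\tau a\|^2}{\lambda\tau}\\&\le-\tau\Big(1-\lambda-\frac{\sigma^2}\lambda\Big)\|a\|^2-\frac{\|\bar e+\lambda\tau a\|^2}{\lambda\tau}.\end{aligned}$$
The choice $\lambda=\frac12$ proves the first claim. For the second take $\lambda=\frac{1-\kappa}2$, which satisfies $\lambda(1-\lambda)=\sigma^2$ and $\frac1\lambda-1=\frac1q$. ∎

Since $z^*=J_{\eta A}[z^*-\eta F(z^*)]$, non-expansiveness gives $\|z_1\|\le\frac32R_0$. Together with Lemma 1, this yields
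$$P_t\le P_1\le CR_0^2,\qquad \sum_{j>t}\|a_j\|^2+\sum_{j\ge t}\|e_j\|^2\le CP_t.\tag{3}$$

**Lemma 2.** *For $1\le t\le s$, we have $\|z_s\|^2+sP_s\le C(s/t)^q\big(\|z_t\|^2+tP_t\big)$.*

*Proof.* Consider the auxiliary point
$$y_t=z_{t-1}+\ell v_t+(1-\tau)e_t=z_t+(1-\ell)g_t-(\tau-\ell)e_t.$$
The first expression shows that $y_{t+1}=y_t-g_t+d_t$. The second, with (2) and $\tau-2\ell=\tau\kappa$, shows that
$$\|y_t-g_t\|^2\le\|y_t\|^2-\tau\kappa\|g_t\|^2+2\|g_t\|\|e_t\|.\tag{4}$$
Our potential is
$$V_t=\|y_t\|^2+\tfrac\ell q(t-1+q)U_t\ \asymp\ \|z_t\|^2+tP_t.$$
By Young's inequality and Lemma 1,
$$\|y_{t+1}\|^2\le\big(1+\tfrac qt\big)\|y_t-g_t\|^2+\tfrac\ell q(t+q)(U_t-U_{t+1}).$$
Now use (4) and the identity $\ell(1-q)/q=\tau\kappa$:
$$\begin{aligned}V_{t+1}&\le\big(1+\tfrac qt\big)\big(\|y_t-g_t\|^2+\tfrac\ell q\,tU_t\big)\\&\le\big(1+\tfrac qt\big)\big(V_t+\tau\kappa(U_t-\|g_t\|^2)+2\|g_t\|\|e_t\|\big)\\&\le\big(1+\tfrac qt\big)\big(V_t+C\sqrt{P_t}\,\|e_t\|\big).\end{aligned}$$
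As $P_t\le CV_t/t$, we get $\sqrt{V_{t+1}}\le\sqrt{1+q/t}\,\big(\sqrt{V_t}+C\|e_t\|/\sqrt t\big)$. Iterating gives
$$\sqrt{V_s}\le C(s/t)^{q/2}\Big(\sqrt{V_t}+t^{q/2}\sum_{j\ge t}j^{-(1+q)/2}\|e_j\|\Big).$$
By Cauchy–Schwarz, (3) and $q>0$, the last term in parentheses is at most $C\sqrt{P_t}$. ∎

**Lemma 3.** *For $t\ge1$, we have $\|z_t\|\le\|z_{t-1}\|+\|e_t\|$ and $tP_t\le CR_t^2$.*

*Proof.* By (2),
$$\|z_t\|^2+\tau\|g_t\|^2\le\|z_t+g_t\|^2=\|z_{t-1}+e_t\|^2,$$
which proves the first claim. Sum this over $T<t\le2T$. Using (3) and the monotonicity of $P_t$,
$$TP_{2T}\le\sum_{T<t\le2T}P_t\le C\big(R_{2T}^2+R_{2T}\sqrt{TP_T}\big).$$
So the numbers
$$\theta_k:=\sqrt{2^kP_{2^k}}\big/R_{2^k}\tag{5}$$
satisfy $\theta_0\le C$ and $\theta_{k+1}^2\le C(1+\theta_k)$. They are therefore bounded by a constant. For $2^k\le t<2^{k+1}$ we have $tP_t\le2\theta_k^2R_t^2$. ∎

*Proof of Theorem 1.* The first bound follows from Lemma 3. The second follows from Lemma 2 with $t=1$ and (3). Finally, $R_T\le D$. ∎

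## 4 Lower Bounds for Variational Inequalities and Min-Max Problems

In this section $\rho=0$. We show that the growth $T^{q/2}$ allowed by Theorem 1 does occur.

**Theorem 2.** *Let $\sigma=\eta L\in(0,\frac12)$. There are variational inequalities with a solution $z^*$, whose operator is $L$-Lipschitz everywhere and agrees on $\mathcal Z$ with a skew-symmetric linear map, on which RG behaves as follows.*

*(a) For every $T\ge1$ and $0<R\le D$, there is an instance of dimension at most $T+2$ in which $\mathcal Z$ is a polytope of diameter at most $D$, $\|z_0-z^*\|\le R$, and*
$$\min_{1\le t\le T}r^{tan}(z_t)\ge\frac c\eta\min\big\{RT^{-\kappa/(1+\kappa)},\,DT^{-1/2}\big\}.$$

*(b) There is a single instance in a separable Hilbert space with $\|z_T-z^*\|\ge cT^{q/2}$ and $r^{tan}(z_T)\ge\frac c\eta T^{-\kappa/(1+\kappa)}$ for all $T\ge1$.*

**Theorem 3.** *Let $0<\sigma<\min\{\frac12,\frac{\eta L}{\sqrt2}\}$, and define $\kappa,q$ from $\sigma$ as in (1). Then (a) and (b) hold for problems $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y)$ in which $f$ is bilinear on $\mathcal Z=\mathcal X\times\mathcal Y$ and $F=(\nabla_xf,-\nabla_yf)$ is $L$-Lipschitz everywhere. The dimension bound doubles, and $c$ depends on $\sigma$ and $\eta L$.*

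**Remark 1.** If $\eta L\ge\frac12$, we can apply Theorem 2 with a smaller Lipschitz constant and make $\kappa$ arbitrarily small. Hence RG has a dimension-free polynomial rate in terms of $R$ exactly when $\eta L<\frac12$.

**Proof Sketch.** On $\mathcal Z$ the operator generates rotations of all small frequencies $\omega$. A rotation of frequency $\omega$ is damped at rate about $\omega^2/2$, and its query point overshoots the next iterate outward by a fraction $\omega^2$. We arrange the iterates in convex position, so that almost the entire overshoot lies outside their convex hull. There $F$ need not be monotone, and it converts the overshoot into a push on slower rotations. These in turn feed still slower ones. The complete proofs are in Appendix A.

## 5 Convergence in Finite Dimension

The construction above keeps using new directions. The next theorem shows that this is necessary.

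**Theorem 4.** *Under Assumptions 1 and 2 with $\mathcal H=\mathbb R^n$, the iterates of RG converge to a zero of $F+A$, and $r^{tan}(z_T)=o(1/\sqrt T)$. Moreover, for all $T\ge1$,*
$$R_T\le e^{Cn}R_0,\qquad r^{tan}(z_T)\le\frac{e^{Cn}R_0}{\eta\sqrt T},\qquad\sum_{t\ge0}\|z_{t+1}-2z_t+z_{t-1}\|\le e^{Cn}R_0.$$

**Remark 2.** For $\rho=0$ the range $\eta L<\frac12$ cannot be enlarged. Shehu (2026, Theorem 1) gives monotone linear $F$ and $A$ on $\mathbb R^2$ for which RG fails to converge whenever $\eta L\ge\frac12$.

**Proof Sketch.** On a dyadic time interval where $\theta_k\ge\theta$, the trajectory contains a chord of length $\Omega(\theta^2R_{2^k})$. By (2), this chord can be chosen almost orthogonal to the chords taken from much later intervals. A rank bound then shows that there are only $O(n\log(2/\theta))$ such intervals, so $\sum_k\theta_k=O(n)$. The complete proof is in Appendix B.

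## 6 Conclusion

Monotonicity on the feasible set is enough for RG to converge in $\mathbb R^n$, but it lowers the dimension-free exponent from $\frac12$ to exactly $\frac\kappa{1+\kappa}$. We have not determined the exact exponent for min-max problems, which Theorems 1 and 3 bracket, or the exact exponent for $\rho<0$. The best dependence on $n$ in Theorem 4 is also open.

## A Missing Proofs in Section 4

We use two extension theorems, valid for any subset $W$ of a Hilbert space $\mathcal H$.

**Fact 1** (Kirszbraun's theorem). Every $M$-Lipschitz map $W\to\mathcal H$ has an $M$-Lipschitz extension to $\mathcal H$.

**Fact 2** (Wells, 1973; see also Azagra et al., 2018). Suppose $\phi:W\to\mathbb R$ and $G:W\to\mathcal H$ satisfy, for all $z,z'\in W$,
$$\Big|\phi(z)-\phi(z')-\tfrac12\langle G(z)+G(z'),z-z'\rangle\Big|\le\tfrac M4\|z-z'\|^2-\tfrac1{4M}\|G(z)-G(z')\|^2.$$
Then $\phi$ extends to a function on $\mathcal H$ whose gradient is $M$-Lipschitz and equals $G$ on $W$.

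Replacing $F$ by $\eta F$, we normalize $\eta=1$. Fix $\sigma\in(0,\frac12)$ and $\epsilon\in(0,\frac\sigma2]$. In this appendix, all constants and all thresholds for "large" depend only on $\sigma$ and $\epsilon$.

### A.1 The Trajectory

Let $\mathcal H$ be the complex space $L^2((0,\infty),\omega^{2q-1}d\omega)$, viewed as a real Hilbert space. Let $S$ be multiplication by $i\min\{\omega,\epsilon\}$. It is skew-symmetric, and $\|S\|\le\epsilon$.

Put $q_t=q-t^{-1/4}$ and fix an integer $t_0$ with $q_{t_0}>0$. Let $\alpha_{t_0}=1$, and $\alpha_t=\alpha_{t-1}/(1-q_t/t)$ for $t>t_0$. Then $\alpha_t$ is increasing and $\alpha_t\asymp t^q$. Since $(1-1/t)^q\le1-q/t$, we also have $\alpha_s/\alpha_t\le(s/t)^q$ for $s\ge t$. Define
$$\zeta_t(\omega)=\alpha_te^{-it\omega-\kappa t\omega^2/2},\qquad\nu_t=\omega^2\zeta_t,\qquad b_t=\zeta_t-\zeta_{t-1}+S\zeta_t.$$

Under the probability measure proportional to $|\zeta_t|^2\omega^{2q-1}d\omega$, the variable $X=\kappa t\omega^2$ has the Gamma distribution with shape $q$ and scale $1$. Direct integration gives
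$$\|\zeta_t\|^2\asymp t^q,\qquad\langle\nu_t,\zeta_t\rangle=\frac q{\kappa t}\|\zeta_t\|^2,\qquad\|\nu_t\|^2=\frac{q(q+1)}{(\kappa t)^2}\|\zeta_t\|^2.\tag{6}$$
Likewise, $\|\omega^je^{2\omega^2}\zeta_t\|=O(t^{-j/2})\|\zeta_t\|$ for fixed $j\ge0$ and large $t$. We write $u\simeq u'$ when $\|u-u'\|=O(t^{-1/2})\|\nu_t\|$.

**Lemma 4.** *For large $t$:*

1. $2\zeta_{t-1}-\zeta_{t-2}\simeq\zeta_t+\nu_t$ *and* $(I-S)^{-1}\zeta_t\simeq\zeta_{t-1}+b_t-\nu_t$;
2. $S\nu_t\simeq0$, $\ Sb_t\simeq0$, $\ \nu_{t-1}\simeq\nu_t$ *and* $b_{t-1}\simeq b_t$;
3. $\|b_t\|\le(\sigma-ct^{-1/4})\|\nu_t\|$.

*Proof.* For $j=1,2$ we have $\zeta_{t-j}=(1-jq_t/t+O(t^{-2}))\,e^{ij\omega+j\kappa\omega^2/2}\zeta_t$. Expand the exponential to second order, with remainder $O(\omega^3e^{2\omega^2})$. Since $\omega-\min\{\omega,\epsilon\}=O(\omega^3)$,
$$\zeta_{t-j}\simeq\zeta_t+jS\zeta_t-\frac{jq_t}t\zeta_t+\frac{j\kappa-j^2}2\nu_t.$$
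Similarly, $(I-S)^{-1}\zeta_t\simeq\zeta_t+S\zeta_t-\nu_t$. This proves item 1 and shows that
$$b_t\simeq\frac{q_t}t\zeta_t+\frac{1-\kappa}2\nu_t.\tag{7}$$
Item 2 follows because each extra factor of $\omega$ contributes $O(t^{-1/2})$.

By (6), the squared norm of the right side of (7), divided by $\|\nu_t\|^2$, is
$$\frac{\kappa^2q_t^2}{q(q+1)}+\frac{\kappa(1-\kappa)q_t}{q+1}+\frac{(1-\kappa)^2}4.$$
With $q$ in place of $q_t$ this equals $\frac{1-\kappa^2}4=\sigma^2$, because $\frac q{q+1}=\frac{1-\kappa}2$. It is therefore at most $\sigma^2-ct^{-1/4}$. This margin absorbs the $O(t^{-1/2})$ error in (7), which proves item 3. ∎

**Lemma 5.** *Let $N$ be large and let $s,t\ge N$ be distinct integers. Then:*

1. $\|\zeta_t-\zeta_s\|\ge c\sqrt t\,\|\nu_t\|$;
2. $\langle\nu_t,\zeta_t-\zeta_s\rangle\ge0$ *if* $s>t$;
3. $\langle\nu_t,\zeta_t-\zeta_s\rangle\ge c\min\big\{1,\frac{(t-s)^2}{t+s}\big\}\|\nu_t\|\|\zeta_t\|$ *if* $s<t$.

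*Proof.* Pointwise, $|\zeta_t-\zeta_s|\ge|\zeta_t|\,|\sin((t-s)\omega)|$. The function $x\mapsto\mathbb E\sin^2(x\sqrt X)$ is continuous and positive for $x>0$. It is asymptotic to $qx^2$ at $0$ and tends to $\frac12$ at infinity, so it is at least $c\min\{1,x^2\}$. Taking $x=|t-s|/\sqrt{\kappa t}$ gives $\|\zeta_t-\zeta_s\|^2\ge c\|\zeta_t\|^2/t$. By (6), this is item 1.

Now let $x=|t-s|/\sqrt{t+s}$. The substitution $Y=\kappa(t+s)\omega^2/2$ gives
$$\frac{\langle\nu_t,\zeta_s\rangle}{\langle\nu_t,\zeta_t\rangle}=\frac{\alpha_s}{\alpha_t}\Big(\frac{2t}{t+s}\Big)^{q+1}K(x),\qquad K(x)=\mathbb E\cos\big(x\sqrt{2Y/\kappa}\big),\tag{8}$$
where $Y$ is Gamma with shape $q+1$. The function $K$ is continuous, is less than $1$ for $x>0$, and tends to $0$ at infinity. Near zero, $K(x)=1-\frac{q+1}\kappa x^2+O(x^4)$.

If $s>t$, the factor in front of $K$ is at most $\big(2\sqrt{st}/(t+s)\big)^{q+1}\le1$. This proves item 2.

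If $s<t$, then $t-s\ge1$, so that factor is at most $(1+\min\{x^2,x/\sqrt N,1\})^{q+1}$. We distinguish three ranges of $x$.

- Since $\kappa<1$, there is $x_0>0$ such that $(1+x^2)^{q+1}|K(x)|\le1-cx^2$ for $x\le x_0$.
- There is $x_1$ such that $4|K(x)|\le\frac12$ for $x\ge x_1$.
- On $[x_0,x_1]$, $K$ is bounded away from $1$, and the factor is at most $1+O(N^{-1/2})$.

Hence (8) is at most $1-c\min\{1,x^2\}$ for large $N$. Since $\langle\nu_t,\zeta_t\rangle\asymp\|\nu_t\|\|\zeta_t\|$, item 3 follows. ∎

### A.2 The Feasible Set

For a large integer $N$, set
$$z_0=(I-S)^{-1}\zeta_{N+1},\qquad z_j=\zeta_{N+j}\ \ (j\ge1),\qquad\mathcal Z=\overline{\operatorname{conv}}\{0,z_0,z_1,\dots\}.$$
For $t\ge N+2$, let $w_t=2z_{t-N-1}-z_{t-N-2}$. This is the query point that should produce $\zeta_t$.

**Lemma 6.** *For large $N$ and every $t\ge N+2$, we have $\nu_t\in N_{\mathcal Z}(\zeta_t)$.*

*Proof.* We need $\langle\nu_t,\zeta_t-z\rangle\ge0$ for each generator $z$ of $\mathcal Z$. By (6) and Lemma 5, only $z=z_0$ remains. Let $k=t-N$. We have $\frac{k^2}{2N+k}\ge\frac k{3N}$ and $\|\zeta_t\|\ge cN\|\nu_N\|$, so Lemma 5 gives
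$$\langle\nu_t,\zeta_t-\zeta_N\rangle\ge c\min\{N,k\}\|\nu_t\|\|\nu_N\|.$$
By Lemma 4, $\zeta_N-z_0$ equals $\nu_N-b_N$ up to an error of norm $O(N^{-1/2})\|\nu_N\|$. In particular, its norm is at most $2\|\nu_N\|$. This settles all $k\ge k_0$, for a constant $k_0$.

For $k<k_0$, Lemma 4 gives $\nu_t\simeq\nu_N$. Hence $\langle\nu_t,\zeta_N-z_0\rangle\ge(1-\sigma-O(N^{-1/2}))\|\nu_N\|^2>0$, which settles the remaining cases. ∎

By Lemma 4, $w_t-\zeta_t\simeq\nu_t$ for $t\ge N+3$, and $w_t-\zeta_t\simeq2\nu_t-b_t$ for $t=N+2$. Define
$$u_t=\nu_t/\|\nu_t\|,\qquad\delta_t=\langle u_t,w_t-\zeta_t\rangle,\qquad G_t=\zeta_{t-1}-\zeta_t-Sw_t.$$
In both cases $G_t=-b_t-S(w_t-\zeta_t)\simeq-b_t$, and
$$(1-O(t^{-1/2}))\|\nu_t\|\le\delta_t\le\|w_t-\zeta_t\|\le3\|\nu_t\|.$$
Lemmas 4–6 now give, for $z\in\mathcal Z$ and distinct $s,t\ge N+2$,
$$\langle u_t,w_t-z\rangle\ge\delta_t,\qquad\|G_t\|\le(\sigma-ct^{-1/4})\delta_t,\tag{9}$$
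$$\|Su_t\|+\|SG_t\|/\delta_t=O(t^{-1/2}),\qquad\|w_t-w_s\|\ge c\sqrt N(\delta_t+\delta_s).\tag{10}$$
In particular, the points $w_t$ are distinct and lie outside $\mathcal Z$.

### A.3 Proof of Theorem 2

**The Operator.** Take $\epsilon=\sigma/2$ and prescribe
$$F=S\ \text{ on }\mathcal Z,\qquad F(w_t)=Sw_t+G_t=\zeta_{t-1}-\zeta_t.\tag{11}$$
We check that this map is $\sigma$-Lipschitz when $N$ is large. This is clear on $\mathcal Z$. By (9) and (10),
$$\|F(w_t)-F(w_s)\|\le(\epsilon+O(N^{-1/2}))\|w_t-w_s\|.$$
For $z\in\mathcal Z$, write $d=w_t-z=\beta u_t+d^\perp$ with $d^\perp\perp u_t$ and $\beta\ge\delta_t$. Then
$$\begin{aligned}\|F(w_t)-F(z)\|^2&=\|Sd\|^2-2\langle d,SG_t\rangle+\|G_t\|^2\\&\le\tfrac{\sigma^2}2\|d^\perp\|^2+O(t^{-1/2})\|d\|^2+(\sigma^2-ct^{-1/4})\beta^2\ \le\ \sigma^2\|d\|^2.\end{aligned}$$
Extend $F$ to $\mathcal H$ by Fact 1. The point $z^*=0$ is a solution.

**The Iterates.** We have $z_0-F(z_0)=z_1$, and $z_j-F(2z_j-z_{j-1})=z_{j+1}$ for $j\ge1$. All these points are feasible, so $(z_j)$ is the RG sequence.

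**The Residual.** Let $j\ge1$, $t=N+j+1$ and $p=z_j-z_{j+1}=S\zeta_t-b_t$. For $\xi\in N_{\mathcal Z}(z_j)$, feasibility of $z_{j+1}$ and skew-symmetry of $S$ give
$$\langle F(z_j)+\xi,p\rangle\ge\langle Sz_j,p\rangle=\langle S\zeta_t,p\rangle=\langle p+b_t,p\rangle.$$
So $r^{tan}(z_j)\ge\|p\|-\|b_t\|$. By (6) and Lemmas 4 and 5, uniformly over all $N$ at least some constant integer $N_0$,
$$r^{tan}(z_j)\ge c(N+j)^{(q-1)/2},\qquad\|z_j\|\asymp(N+j)^{q/2},\qquad\|z_0\|\le CN^{q/2}.\tag{12}$$
Taking $N=N_0$ proves (b).

**Truncation and Scaling.** For (a), let
$$\Lambda=\min\{T^{q/2},D/R\},\qquad N=N_0\lceil T\Lambda^{-2/q}\rceil.$$
Then $N^{q/2}\asymp T^{q/2}/\Lambda$ and $N+T\asymp T$. Replace $\mathcal H$ by the real span $V$ of $z_0,\dots,z_{T+1}$, the set $\mathcal Z$ by $\operatorname{conv}\{0,z_0,\dots,z_{T+1}\}$, and $F$ by $\Pi_VF|_V$. This preserves the Lipschitz bound, skew-symmetry on the feasible set, and the iterates up to $z_{T+1}$. It also preserves (12) for $j\le T$, because $p\in V$ and $z_{j+1}$ is still feasible.

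Finally, dilate by $\gamma=c'R\Lambda T^{-q/2}$, replacing $F$ by $\gamma F(\cdot/\gamma)$. For a small constant $c'$, the initial distance is at most $R$ and the diameter is at most $R\Lambda\le D$. The residuals of $z_1,\dots,z_T$ are all at least $cR\Lambda/\sqrt T$, which is the claimed bound. ∎

### A.4 Proof of Theorem 3

Let $M=\sqrt2\sigma<L$ and $\epsilon=\min\{\sigma/2,L-M\}$. Write $\pi_t=\Pi_{\mathcal Z}[w_t]$. Prescribe $(\phi,G)=(0,0)$ on $\mathcal Z$, and
$$G(w_t)=G_t,\qquad\phi(w_t)=\tfrac12\langle G_t,w_t-\pi_t\rangle.$$
We verify the condition of Fact 2. By (9), $2\|G_t\|^2\le M^2\|w_t-\pi_t\|^2$. For $z\in\mathcal Z$ we have $\|w_t-z\|^2\ge\|w_t-\pi_t\|^2+\|\pi_t-z\|^2$. So for the pair $(w_t,z)$, the left side of the condition is
$$\tfrac12|\langle G_t,\pi_t-z\rangle|\le\tfrac M4\|\pi_t-z\|^2+\tfrac1{4M}\|G_t\|^2\le\tfrac M4\|w_t-z\|^2-\tfrac1{4M}\|G_t\|^2.$$
For a pair $(w_t,w_s)$, note that $\|G_t\|=O(\delta_t)$ and $|\phi(w_t)|=O(\delta_t^2)$. By (10), every term other than $\frac M4\|w_t-w_s\|^2$ is $O(N^{-1/2})\|w_t-w_s\|^2$. Hence the condition holds for large $N$.

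Extend $\phi$ by Fact 2. Then $\tilde F=S+\nabla\phi$ satisfies (11). Let $B=-iS$, which is self-adjoint, and define
$$f(x,y)=\langle x,By\rangle+\phi(x)-\phi(-iy),\qquad\mathcal X=\mathcal Z,\qquad\mathcal Y=i\mathcal Z,$$
where $\mathcal Z$ is the set from Appendix A.2. The function $f$ is bilinear on $\mathcal X\times\mathcal Y$, and $(0,0)$ is a saddle point. The operator $F=(\nabla_xf,-\nabla_yf)$ has Lipschitz constant at most $\epsilon+M\le L$, and
$$F(z,iz)=(\tilde F(z),\,i\tilde F(z)).$$
So RG generates the points $(z_j,iz_j)$. Testing the residual against $(p,ip)$ gives (12) again. Truncation to $V\times iV$ and scaling proceed as in Appendix A.3. ∎

## B Missing Proofs in Section 5

We use the notation of Section 3, with $z^*=0$. For $T=2^k\ge2$, let $I_T$ be the set of integers in $(T/2,T]$. By (3), Cauchy–Schwarz and Lemma 3, there is a constant $C_1\ge1$ such that
$$\sum_{t\in I_T}\|a_t\|\le C_1R_T,\qquad\sum_{t\in I_T}P_t\le CR_T^2.\tag{13}$$

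### B.1 Approximate Orthogonality to Later Iterates

**Lemma 7.** *For $T=2^k\ge2$ and $s\ge T$,*
$$\sum_{t\in I_T}|\langle v_t,z_s\rangle|\le CR_TR_s\Big(1+\sqrt T\,(T/s)^{(1-q)/2}\Big).$$

*Proof.* All sums run over $I_T$. We use the following observation twice: if $\xi_t\le\beta_t$ and $\beta_t\ge0$, then $\sum|\xi_t|\le2\sum\beta_t-\sum\xi_t$.

First, (2) gives $\langle v_t,z_t\rangle=\langle e_t-g_t,z_t\rangle\le R_T\|e_t\|+P_t$. Also $\sum\langle v_t,z_t\rangle\ge\frac12(\|z_T\|^2-\|z_{T/2}\|^2)$. With (13), we obtain $\sum|\langle v_t,z_t\rangle|\le CR_T^2$.

Second, (2) and $P_s\le P_t$ give $\langle g_t-g_s,z_t-z_s\rangle\ge-2P_t$. Substituting $g_t=e_t-v_t$,
$$-\langle v_t,z_s\rangle\le|\langle v_t,z_t\rangle|+2R_s(\|e_t\|+\|g_s\|)+2P_t.$$
Moreover, $|\sum\langle v_t,z_s\rangle|\le2R_TR_s$ by telescoping. Hence $\sum|\langle v_t,z_s\rangle|\le CR_s(R_T+T\|g_s\|)$. Finally, Lemmas 2 and 3 give $\|g_s\|\le CR_T(s/T)^{q/2}/\sqrt s$. ∎

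### B.2 Counting Slow Time Scales

**Lemma 8.** *For $\theta\in(0,1]$, at most $Cn\log(2/\theta)$ of the numbers $\theta_k$ in (5) satisfy $\theta_k\ge\theta$.*

*Proof.* Let $m=3n+1$ and $\Delta=\lceil C_2\log(2/\theta)\rceil$, where $C_2$ is a large constant. Suppose that more than $2m\Delta$ indices satisfy $\theta_k\ge\theta$. Among them choose $k_1<\dots<k_m$ with $k_1\ge m\Delta$ and consecutive gaps at least $\Delta$.

For $i=m,m-1,\dots,1$, we construct a chord $p_i=z_s-z_{s'}$ with $s,s'\in[2^{k_i-1},2^{k_i}]$ such that
$$\|p_i\|\ge\frac{\theta^2R_{2^{k_i}}}{64C_1}+\sum_{j>i}|\langle p_i,\hat p_j\rangle|,\qquad\text{where }\hat p_j=p_j/\|p_j\|.\tag{14}$$

Assume that $p_j$ has been chosen for $j>i$, and let $T=2^{k_i}$. Let $h$ be the power of two in $\big(\frac{\theta\sqrt T}{16C_1},\frac{\theta\sqrt T}{8C_1}\big]$. It is an integer when $C_2$ is large. Split $I_T$ into windows $J$ of length $h$. There are at most $8C_1\sqrt T/\theta$ of them.

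Let $p_J=\sum_{t\in J}v_t$ and $A_J=\sum_{t\in J}\|a_t\|$. For $t\in J$ we have $\|v_t-p_J/h\|\le A_J$, and
$$\sqrt{P_T}\le\sqrt{P_t}\le\|v_t\|+2\|e_t\|\le\|v_t\|+A_J.$$
Therefore $\|p_J\|\ge h(\sqrt{P_T}-2A_J)$. By (13) and $\theta_{k_i}\ge\theta$,
$$\sum_J\|p_J\|\ge\tfrac T2\sqrt{P_T}-2hC_1R_T\ge\tfrac14\theta R_T\sqrt T.\tag{15}$$

Now sum the right side of (14) over the candidates $p_i=p_J$. The first term contributes at most $\frac18\theta R_T\sqrt T$. For the second term, apply Lemma 7 to both endpoints of each $p_j$, and use the lower bound on $\|p_j\|$ from (14). Its contribution is at most
$$C\theta^{-2}R_T\Big(m+\sqrt T\sum_{l\ge1}2^{-(1-q)(l\Delta-1)/2}\Big)\le C\theta^{-2}\,2^{-(1-q)\Delta/2}R_T\sqrt T.$$
Here we used $m/\sqrt T\le m2^{-m\Delta/2}\le2^{-\Delta/2}$. For $C_2$ large, independently of $n$ and $\theta$, this bound is at most $\frac18\theta R_T\sqrt T$. Comparing with (15), some window satisfies (14), and the construction continues.

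The Gram matrix $\Gamma$ of $\hat p_1,\dots,\hat p_m$ has trace $m$ and rank at most $n$. By (14), $\sum_{j>i}|\Gamma_{ij}|\le1$ for each $i$, so $\|\Gamma\|_F^2\le3m$. Cauchy–Schwarz on its eigenvalues gives $m^2\le n\|\Gamma\|_F^2\le3nm$. This contradicts $m=3n+1$. ∎

### B.3 Proof of Theorem 4

The numbers $\theta_k$ are bounded by a constant, so Lemma 8 gives
$$\sum_k\theta_k=\int_0^\infty\#\{k:\theta_k\ge\theta\}\,d\theta\le Cn.$$
By (3) and Cauchy–Schwarz,
$$\sum_{2^k<t\le2^{k+1}}\|a_t\|\le C\theta_kR_{2^k}.\tag{16}$$
The first claim of Lemma 3 then gives $R_{2^{k+1}}\le(1+C\theta_k)R_{2^k}$. Hence $R_T\le e^{Cn}R_0$ for all $T$, and Theorem 1 gives the residual bound. Summing (16) gives $\sum_t\|a_t\|\le e^{Cn}R_0$. Since $\theta_k\to0$ and $P_t$ is non-increasing, we also have $TP_T\to0$, so $r^{tan}(z_T)=o(1/\sqrt T)$.

The bounded sequence $(z_t)$ has a cluster point $\bar z$. Since $g_t\to0$, $F$ is continuous and the graph of $A$ is closed, $\bar z$ is a zero of $F+A$. Applying Lemma 3 with $\bar z$ in place of $z^*$ gives $\|z_t-\bar z\|\le\|z_{t-1}-\bar z\|+\|e_t\|$. The errors $\|e_t\|\le\frac12\|a_t\|$ are summable, so $\|z_t-\bar z\|$ converges. Its limit is $0$ because $\bar z$ is a cluster point. ∎
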